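# A Short Proof of Practical Self-triggered Consensus under Limited Jamming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jamming can keep the agents of a network from reaching agreement. Senejohnny, Tesi and De Persis proved that their self-triggered protocol achieves practical consensus in finite time on a connected undirected graph under Denial-of-Service (DoS). Their condition is that, on each link, the bounds on the average fraction of jammed time and on the average number of attacks per retry period sum to less than one. We give a short, self-contained proof of this theorem. It keeps the usual quadratic Lyapunov function and replaces the Persistency-of-Communication analysis with one observation: the retry period preceding a jammed instant is either jammed throughout or contains the start of an attack. Under the same hypotheses, we obtain a slightly smaller bound on the convergence time. When the links may start their clocks at arbitrary times, the argument also gives a necessary and sufficient condition for practical consensus from every initial condition. An example illustrates this condition.**

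## I. Introduction

Cyber-physical systems often rely on wireless links, and an attacker who jams those links can stop a group of agents from coordinating. It is therefore useful to know how much Denial-of-Service (DoS) a coordination protocol tolerates, and why.

De Persis and Frasca [2] introduced self-triggered consensus with ternary controls and analyzed it with quadratic Lyapunov functions. De Persis and Tesi [3] modeled DoS through bounds on its average frequency and duration. Senejohnny, Tesi and De Persis combined the two frameworks, first for a shared channel [4] and then for links attacked separately [1]. The main result of [1], its Theorem 2, states that a connected undirected network reaches practical consensus in finite time if every link satisfies
$$\frac1{\tau_d}+\frac{\Delta}{\tau_f}<1 .$$
Here $1/\tau_d$ bounds the average fraction of jammed time, $1/\tau_f$ bounds the average attack frequency, and $\Delta$ is the retry period.

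The delicate part of the proof in [1] is a Persistency-of-Communication (PoC) estimate. It is obtained by prolonging every attack and deriving contradictory bounds on the measure of the time left uncovered. Prolonged attacks are also used in [4] and [5]. Two later works are close to our approach. Feng *et al.* [6, Lemma 3] count the periodic transmissions that each attack can destroy between two successful transmissions. Cetinkaya *et al.* [7, Theorem 3.3] show, for a different and randomized protocol, that infinitely many successes per agent suffice for practical consensus.

This paper proves [1, Theorem 2] with its original hypotheses and conclusion. The Lyapunov step is that of [1], [2] in condensed form, and we claim no novelty for it. The simplification lies in the treatment of DoS. We charge each lost retry period either to the duration budget of the attacker or to its frequency budget. A three-sentence count then replaces the appendix of [1], and no earlier result is invoked.

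Sections II and III describe the network and the attacks. Section IV contains the proof and the bound on the convergence time. Section V compares the argument with earlier ones and gives an extension. Section VI presents an example, and Section VII concludes.

## II. Self-triggered consensus network

### A. System definition

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a connected undirected graph on $\mathcal I=\{1,\dots,n\}$, $n\ge2$. Node $i$ has neighbor set $\mathcal N_i$, degree $d^i$ and a scalar state obeying
$$\dot x^i=\sum_{j\in\mathcal N_i}u^{ij},\qquad u^{ij}\in\{-1,0,1\}. \tag{1}$$
Each control $u^{ij}$ has a countdown clock and is held constant until that clock expires. The expiry times $t^{ij}_0<t^{ij}_1<\cdots$ are the transmission *attempts*. Given a sensitivity $\varepsilon>0$, define the gap and the retry period of a link by
$$\mathcal D^{ij}:=x^j-x^i,\qquad \Delta^{ij}:=\frac{\varepsilon}{2(d^i+d^j)} .$$

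### B. Practical consensus

Let $\delta:=\varepsilon(n-1)$. A solution *reaches $\delta$-consensus* if, from some finite time on, $x$ is constant and belongs to
$$\mathscr E:=\{x\in\mathbb R^n:\ |x^i-x^j|<\delta\ \text{ for all } i,j\in\mathcal I\}.$$

## III. Network Denial-of-Service

The $m$-th attack on the link $\{i,j\}$ starts at $h^{ij}_m\ge0$, has length $\tau^{ij}_m\ge0$, and occupies
$$H^{ij}_m:=\{h^{ij}_m\}\cup[h^{ij}_m,\,h^{ij}_m+\tau^{ij}_m).$$
An instant is *jammed* for the link if it lies in one of these sets. Let $\Xi^{ij}(\tau,t)$ be the set of jammed instants in $[\tau,t]$, with Lebesgue measure $|\Xi^{ij}(\tau,t)|$. Let $\nu^{ij}(\tau,t)$ be the number of attacks that start in $[\tau,t]$. The hypotheses of [1] are as follows.

**Assumption 1 (DoS frequency).** Each link has constants $\eta^{ij}\ge1$ and $\tau_f^{ij}>0$ with
$$\nu^{ij}(\tau,t)\le\eta^{ij}+\frac{t-\tau}{\tau^{ij}_f}\qquad(0\le\tau\le t).$$

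**Assumption 2 (DoS duration).** Each link has constants $\kappa^{ij}\ge0$ and $\tau_d^{ij}>1$ with
$$|\Xi^{ij}(\tau,t)|\le\kappa^{ij}+\frac{t-\tau}{\tau^{ij}_d}\qquad(0\le\tau\le t).$$

Under these assumptions we write
$$\alpha^{ij}:=\frac1{\tau^{ij}_d}+\frac{\Delta^{ij}}{\tau^{ij}_f}.$$

## IV. DoS-resilient consensus

### A. Communication protocol

As in [1], the clocks start at zero. Thus $t_0^{ij}=0$, and the initial controls are overwritten at once. Call an attempt $t_k=t_k^{ij}$ *active* if it is not jammed and $|\mathcal D^{ij}(t_k)|\ge\varepsilon$. The control on $[t_k,t_{k+1})$ and the next attempt are given by
$$\big(u^{ij},\ t_{k+1}-t_k\big)=
\begin{cases}
\left(\operatorname{sign}\mathcal D^{ij}(t_k),\ \dfrac{|\mathcal D^{ij}(t_k)|}{2(d^i+d^j)}\right)&\text{if $t_k$ is active},\\[3mm]
\big(0,\ \Delta^{ij}\big)&\text{otherwise}.
\end{cases} \tag{2}$$
This is the protocol [1, (13)–(14)]. We have merged the jammed attempts with the successful ones that measure $|\mathcal D^{ij}|<\varepsilon$, since both produce the same update.

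By (2), the two ends of a link have the same attempts, and $u^{ji}=-u^{ij}$. Consecutive attempts on a link are at least $\Delta^{ij}$ apart. Hence $x$ is defined for all $t\ge0$, continuous and piecewise linear.

### B. Convergence of the solutions and δ-consensus

We first count the active attempts, and then the jammed ones. Sums over $\mathcal E$ include each link once, and $\|\cdot\|$ is the Euclidean norm.

**Proposition 1 (Active attempts).** *For any DoS signals and any initial state, the solution of (1)–(2) has finitely many active attempts.*

*Proof.* Let $t_k$ be active on $\{i,j\}$ and let $t\in[t_k,t_{k+1})$. Since $|\dot{\mathcal D}^{ij}|\le d^i+d^j$, rule (2) gives
$$u^{ij}(t)\,\mathcal D^{ij}(t)\ \ge\ |\mathcal D^{ij}(t_k)|-(d^i+d^j)(t-t_k)\ \ge\ \tfrac12|\mathcal D^{ij}(t_k)|\ \ge\ \tfrac{\varepsilon}{2}. \tag{3}$$
Using $u^{ji}=-u^{ij}$, we obtain, away from the attempts,
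$$\frac{d}{dt}\|x\|^2=-2\sum_{\{i,j\}\in\mathcal E}u^{ij}\mathcal D^{ij}\ \le\ -\varepsilon\sum_{\{i,j\}\in\mathcal E}|u^{ij}|. \tag{4}$$
By integration, the holding times $t_{k+1}-t_k$ of all active attempts on all links add up to at most $\|x(0)\|^2/\varepsilon$. Each of them is at least $\min_{\mathcal E}\Delta^{ij}>0$. ∎

**Proposition 2 (Jammed attempts).** *Fix a link satisfying Assumptions 1 and 2, and omit its superscripts. If $s\ge0$ and the instants $s+\Delta,\dots,s+N\Delta$ are all jammed, then*
$$(1-\alpha)N\le\eta+\kappa/\Delta .$$

*Proof.* Each of the $N$ disjoint periods $(s+(k-1)\Delta,\ s+k\Delta]$, $1\le k\le N$, has its right endpoint in some attack. That attack either starts in the period or covers the whole period. Counting the periods of each kind,
$$N\ \le\ \nu(s,s+N\Delta)+\frac{|\Xi(s,s+N\Delta)|}{\Delta}\ \le\ \eta+\frac{\kappa}{\Delta}+\alpha N. \tag{5}$$
∎

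The main theorem of [1] now follows.

**Theorem 1 (δ-consensus; [1, Theorem 2]).** *Suppose that every link satisfies Assumptions 1 and 2, with arbitrary $\eta^{ij}$ and $\kappa^{ij}$ and with $\alpha^{ij}<1$. Then the solution of (1)–(2) reaches $\delta$-consensus from every initial state.*

*Proof.* By Proposition 1, after some finite time no attempt is active and all controls vanish, so $x$ stays at a point $x^*$. From then on, the attempts on each link $\{i,j\}$ are exactly $\Delta^{ij}$ apart. By Proposition 2, one of them is not jammed. Since that attempt is not active either, $|x^{*j}-x^{*i}|<\varepsilon$. Any two nodes are joined by a path of at most $n-1$ links, so $x^*\in\mathscr E$. ∎

This completes the proof of the theorem. The remaining results are by-products.

### C. Convergence time

The shorter argument loses no quantitative information. Let $T_*$ be the earliest time from which all the $u^{ij}$ vanish. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest degrees, and put
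$$\Psi^{ij}:=\Delta^{ij}+\frac{\kappa^{ij}+\eta^{ij}\Delta^{ij}}{1-\alpha^{ij}},\qquad \Psi:=\max_{\{i,j\}\in\mathcal E}\Psi^{ij}.$$
The same constant bounds the time between successful periodic transmissions in [5, Lemma 1].

**Lemma 1 (Convergence time).** *Under the hypotheses of Theorem 1,*
$$T_*\le\left[\frac1\varepsilon+\frac{4d_{\max}}{\varepsilon^2}\,\Psi\right]\|x(0)\|^2. \tag{6}$$

*Proof.* By (4), the set of times at which some control is nonzero has measure at most $\|x(0)\|^2/\varepsilon$. Since $\Delta^{ij}\ge\varepsilon/(4d_{\max})$, inequality (4) also shows that there are at most $4d_{\max}\|x(0)\|^2/\varepsilon^2$ active attempts. The rest of $[0,T_*)$ splits into maximal intervals $[a,b)$ on which all controls vanish. Each of these ends at an active attempt, so it suffices to show that $b-a\le\Psi$.

Let $\{i,j\}$ be a link with an active attempt at $b$. The state is constant on $[a,b]$, so $|\mathcal D^{ij}|\ge\varepsilon$ there. The attempts of this link in $[a,b)$ are not active, and must therefore be jammed. Let $s$ be its last attempt at or before $a$. Since $u^{ij}=0$ on $[s,b)$, we have $b=s+(N+1)\Delta^{ij}$ for some $N\ge0$, and the $N$ attempts strictly between $s$ and $b$ are jammed. Proposition 2 gives $b-a\le(N+1)\Delta^{ij}\le\Psi^{ij}$. ∎

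In [1, Lemma 1], the bracket in (6) has the additional term $d_{\max}/(\varepsilon d_{\min})$, and $\Psi^{ij}$ is replaced by
$$\Phi^{ij}:=\frac{\kappa^{ij}+(\eta^{ij}+1)\Delta^{ij}}{1-\alpha^{ij}}\ \ge\ \Psi^{ij}.$$

## V. Discussion and extensions

### A. Comparison with earlier arguments

The PoC proof in [1, Appendix] introduces prolonged attacks, their union and its complement. It selects the last attempt in a window of length $\Phi^{ij}$ and shows that the complement has measure zero up to that attempt. It then extends this conclusion by one period. Finally, it contradicts a lower bound on the same measure, which includes a correction for an attack that began before the window.

Inequality (5) replaces all these steps and involves only the two quantities bounded in the assumptions. It also recovers the PoC statement [1, Proposition 2] when $\alpha^{ij}<1$. After a jammed attempt $s$, the link retries every $\Delta^{ij}$ until it succeeds, and by Proposition 2 it succeeds no later than $s+\Psi^{ij}\le s+\Phi^{ij}$.

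The closest precedent for (5) is [6, (18)], which bounds the number of lost transmissions by the same combination $\nu+|\Xi|/\Delta$. There, an attack of length $\tau$ is charged with at most $\tau/\Delta+1$ losses, and these bounds are summed between two successful transmissions. The existence of those transmissions comes from a separate lemma, with the same statement as [5, Lemma 1]. That count could be adapted to our purpose by truncating attacks. Counting periods instead requires no estimate for individual attacks and no special treatment of the ends of the window.

### B. Arbitrary initial clocks and a necessary and sufficient condition

The proof of Theorem 1 uses only one property of the attacks. Call a link *blockable* if, for some $s\ge0$, all the instants $s+k\Delta^{ij}$, $k=0,1,\dots$, are jammed. A *general initial condition* consists of any state $x(0)$, any first attempts $t_0^{ij}=t_0^{ji}\ge0$, and any ternary controls held until those attempts.

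**Proposition 3.** *Fix arbitrary DoS signals. The network reaches $\delta$-consensus from every general initial condition if and only if the links that are not blockable form a connected graph on $\mathcal I$.*

*Proof.* Suppose that these links form a connected graph. Inequality (4) holds from the time $\max_{\mathcal E}t_0^{ij}$ on, so there are again finitely many active attempts. Hence $x$ is eventually equal to some $x^*$, and the attempts on each link are eventually $\Delta^{ij}$ apart. On a link that is not blockable, one of these late attempts is neither jammed nor active, so $|x^{*j}-x^{*i}|<\varepsilon$. Connectivity gives $x^*\in\mathscr E$.

Suppose instead that these links form a disconnected graph, and let $C$ be one of its components. Set $x^i(0)=0$ on $C$ and $x^i(0)=\delta$ elsewhere, with zero initial controls. Every link leaving $C$ is blockable, so we can place its first attempt at the start of a jammed progression. Start the other links at time zero. Up to a first active attempt, the state would equal $x(0)$. But then the links leaving $C$ attempt only at jammed instants, and the other links measure a zero gap. Thus no attempt is ever active, and $x(t)=x(0)\notin\mathscr E$ for all $t$. ∎

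By Proposition 2, a link with $\alpha^{ij}<1$ is not blockable. Theorem 1 therefore holds for general initial conditions too. We also recover the remark of [1, Section V-A] that the condition $\alpha^{ij}<1$ is needed only on a connected spanning subgraph. The necessity in Proposition 3 uses the freedom to choose the first attempts, and is not asserted for clocks that must start at zero.

## VI. A numerical example

Take two nodes joined by one link, with $\varepsilon=4$, so that $\Delta=1$ and $\delta=4$. Let $H_m=[4m,4m+3)$ for $m\ge0$. Any constants in Assumptions 1 and 2 satisfy $1/\tau_d\ge3/4$ and $1/\tau_f\ge1/4$. Hence $\alpha\ge1$, and Theorem 1 does not apply. However, every infinite progression of step one meets an unjammed interval $[4m+3,4m+4)$, so Proposition 3 guarantees $\delta$-consensus.

For $x(0)=(0,16)$ and $t_0=0$, the attempts at times $0,1,2,9,10$ are jammed. Those at times $3,7,11$ are active and measure the gaps $16,8,4$. From time $12$ on, the state is $x^*=(7,9)\in\mathscr E$.

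## VII. Concluding remarks

The consensus theorem of [1] rests on two counts. The initial value of $\|x\|^2$ allows only finitely many active attempts, after which every link is polled periodically. To defeat all these polls, the attacker must spend a full period of jamming or a new attack on each one, and the condition $\alpha^{ij}<1$ rules this out. The second count does not involve the node dynamics, so it applies to any protocol that retries at a fixed period under the same DoS assumptions.

## References

Statement and equation numbers refer to the arXiv versions.

[1] D. Senejohnny, P. Tesi, and C. De Persis, "A jamming-resilient algorithm for self-triggered network coordination," *IEEE Trans. Control of Network Systems*, vol. 5, pp. 981–990, 2018. arXiv:1603.02563.

[2] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," *IEEE Trans. Automatic Control*, vol. 58, pp. 3024–3038, 2013. arXiv:1205.6917.

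[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Automatic Control*, vol. 60, pp. 2930–2944, 2015.

[4] D. Senejohnny, P. Tesi, and C. De Persis, "Self-triggered coordination over a shared network under denial-of-service," arXiv:1504.06810, 2015.

[5] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," arXiv:1603.02564, 2016.

[6] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, "Data rates for stabilizing control under denial-of-service attacks," arXiv:1809.04892, 2018.

[7] A. Cetinkaya, K. Kikuchi, T. Hayakawa, and H. Ishii, "Randomized transmission protocols for protection against jamming attacks in multi-agent consensus," arXiv:1802.01281, 2018.
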